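# A Determinant Proof of Lemmon's Bound for Learning Invariant Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short, self-contained proof of Lemmon's theorem that his identification algorithm finds a sliding mode of an $n$-dimensional variable structure system after at most $2(n-1)\ln\epsilon^{-1}$ failed queries to a perfect oracle. The initial cone has unit volume and contains the target set, and $\epsilon$ is the least volume of an ellipsoidal cone containing that set. As the original argument also requires, the target normals must be consistent with every measurement, including the sign of the switching function. An example shows that this requirement cannot simply be dropped.

## 1 Introduction

Let $f^+$ and $f^-$ be unknown smooth vector fields on $\Re^n$, $n\ge2$. Each nonzero vector $\mathbf s$ defines a variable structure system [8],

$$\dot{\mathbf x}=\begin{cases}f^-(\mathbf x)&\text{if }\mathbf s'\mathbf x>0\\ 0&\text{if }\mathbf s'\mathbf x=0\\ f^+(\mathbf x)&\text{if }\mathbf s'\mathbf x<0.\end{cases}\tag{1}$$

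The hyperplane $H_{\mathbf s}=\{\mathbf x:\mathbf s'\mathbf x=0\}$ is a **sliding mode** if it is an attracting invariant set of this system. Lemmon's invariant subspace identification (ISID) algorithm [4] searches for a sliding mode using only measurements of $\mathbf x$ and $\dot{\mathbf x}$. It keeps an ellipsoidal cone of candidate normals, tries the axis of the cone, and replaces the cone whenever a measurement refutes the axis. The main result of [4], its theorem 3, bounds the number of refutations.

The update is a step of the ellipsoid method [6] [9], taken in the cross-section perpendicular to the axis. The obstacle in the analysis is that the axis moves, so successive volumes are measured in different hyperplanes. Lemmon quotes the Löwner-John ellipsoid of a half-ellipsoid and its volume from [3], and lifts that ellipsoid to a cone. He then compares the two cross-sections by eigenvalue interlacing and a singular value estimate. Closely related updates appear in Besbes, Fonseca and Lobel [1, section 4.3] and in [10, proof of theorem 10]. These also take a classical ellipsoid step and then correct for the new axis.

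The proof below compares no cross-sections. It follows a single number, the determinant of the matrix defining the cone. The update is a triangular substitution in the quadratic form, so it multiplies the determinant by an explicit constant. Renormalizing the matrix can only increase the determinant's absolute value. Löwner-John ellipsoids, interlacing and singular values are not needed, and no result on the ellipsoid method or lemma of [4] is assumed.

Several ingredients are known. Lemmon already writes the updated matrix as a congruence and bounds its negative eigenvalue, although by a longer route. Identity 10 is a homogeneous form of the Burrell-Todd way of certifying containment [2] [7]. The constant in equation 12 and its lower bound are those of the classical ellipsoid method [3]. Volumes of ellipsoidal cones are surveyed in [5]. The contribution here is the determinant argument that joins these ingredients.

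Section 2 recalls the algorithm, and section 3 shows that its update retains the target set. Section 4 proves the bound. The target set is described only informally in [4], and section 5 shows that the bound is false under a second possible reading of that description. Section 6 is a summary.

## 2 Invariant Subspace Identification Algorithm

The following notation is used throughout, together with $h=1/(n-1)$.

- **Cone:** $\mathbf Q$ is a symmetric matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_{n-1}>0>\lambda_n$. Its ellipsoidal cone is $C(\mathbf Q)=\{\mathbf s:\mathbf s'\mathbf Q\mathbf s<0\}$. To *normalize* $\mathbf Q$ is to divide it by $|\lambda_n|$, which does not change the cone.
- **Axis:** The axis $\mathbf e$ is a unit eigenvector for $\lambda_n$. The columns of $\mathbf E$ are orthonormal eigenvectors for the other eigenvalues, and $\mathbf R=\mathrm{diag}(\lambda_1,\dots,\lambda_{n-1})/|\lambda_n|$. For normalized $\mathbf Q$,
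$$\mathbf s'\mathbf Q\mathbf s=\mathbf w'\mathbf R\mathbf w-t^2,\qquad\text{where }\mathbf s=\mathbf E\mathbf w+t\mathbf e.\tag{2}$$
- **Orientation:** $C(\mathbf Q)$ is the union of the convex cone $C^+(\mathbf Q)=\{\mathbf s:\sqrt{\mathbf w'\mathbf R\mathbf w}<t\}$ and its negative. Reversing $\mathbf s$ exchanges the two fields in equation 1, so signs matter. Candidate normals are taken in $C^+(\mathbf Q)$, as in [4], where they are written $\mathbf E\mathbf w+\mathbf e$.

The algorithm runs as follows. The target set $A_1$ is defined in section 3.

1. **Initialize:** Choose $\mathbf Q$ and its axis so that $A_1\subset C^+(\mathbf Q)$.
2. **Form Hypothesis:** Normalize $\mathbf Q$ and run system 1 with $\mathbf s=\mathbf e$. After an update, the new axis is signed to make an acute angle with the old one.
3. **Experiment:** Measure a state $\mathbf x\notin H_{\mathbf e}$ and its velocity $\dot{\mathbf x}$. Put $\sigma=\mathrm{sgn}(\mathbf e'\mathbf x)$.
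4. **Query:** The invariance oracle answers MAYBE if $\sigma\mathbf e'\dot{\mathbf x}<0$. Otherwise it answers FALSE, and the query is said to *fail*.
5. **Update:** If the query fails, replace $\mathbf Q$ by $\overline{\mathbf Q}$, where
$$\mathbf c=\sigma\mathbf E'\dot{\mathbf x},\qquad \mathbf b=\frac{\mathbf R^{-1}\mathbf c}{\sqrt{\mathbf c'\mathbf R^{-1}\mathbf c}},\qquad \mathbf x_a=\mathbf e-\frac1n\mathbf E\mathbf b,\tag{3}$$
$$\overline{\mathbf R}^{-1}=\frac1{1-h^2}\Big(\mathbf R^{-1}-\frac2n\mathbf b\mathbf b'\Big),\tag{4}$$
$$\overline{\mathbf Q}=(\mathbf I-\mathbf e\mathbf x_a')\mathbf E\overline{\mathbf R}\mathbf E'(\mathbf I-\mathbf x_a\mathbf e')-\mathbf e\mathbf e'.\tag{5}$$
6. **Loop:** Return to step 2.

The term $-\mathbf e\mathbf e'$ is missing from equation 8 of [4]. This is a misprint: the term appears in equation 17 there, and without it the new cone would be empty. For $n=2$, equation 4 is undefined and is replaced by the bisection rule $\overline{\mathbf R}=4\mathbf R$.

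## 3 Algorithm Components

An oracle is called perfect in [4] if it makes no mistakes. The next definition spells this out for each of its two answers.

**Definition 1** *The oracle is* **perfect** *if it evaluates step 4 on exact data, and does not answer MAYBE forever to a hypothesis that is not a sliding mode.*

The second clause plays no part in counting failures. It serves only to identify the last hypothesis as a sliding mode.

The oracle tests the Lyapunov inequality $(\mathbf s'\mathbf x)(\mathbf s'\dot{\mathbf x})<0$. A normal $\mathbf s$ selects the field that was measured at $\mathbf x$, and satisfies this inequality there, exactly when

$$\sigma\mathbf s'\mathbf x>0\qquad\text{and}\qquad\sigma\mathbf s'\dot{\mathbf x}<0.\tag{6}$$

Each experiment thus gives a convex cone cut out by two halfspaces. Lemmon describes his target set as the intersection of such cones [4, paragraph before lemma 1]. Any nonempty part of the intersection will do.

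**Definition 2** *A* **target set** *$A_1$ is a nonempty set of normals satisfying inequalities 6 at every experiment.*

The first lemma writes the old and new quadratic forms in common coordinates.

**Lemma 1** *Let $\mathbf Q$ be normalized and $\mathbf c\ne0$. There are linear coordinates $(u,\mathbf y,t)\in\Re\times\Re^{n-2}\times\Re$ for $\mathbf s=\mathbf E\mathbf w+t\mathbf e$, with $u$ a positive multiple of $\mathbf c'\mathbf w$, in which*

$$\mathbf s'\mathbf Q\mathbf s=u^2+\|\mathbf y\|^2-t^2,\tag{7}$$
$$\mathbf s'\overline{\mathbf Q}\mathbf s=\big((1+h)u+ht\big)^2+(1-h^2)\|\mathbf y\|^2-t^2.\tag{8}$$

*For $n=2$ the coordinate $\mathbf y$ is absent.*

**Proof:** Since $\mathbf b'\mathbf R\mathbf b=1$, there is a square matrix $\mathbf B$ with first column $\mathbf b$ and $\mathbf B'\mathbf R\mathbf B=\mathbf I$. Define $u$ and $\mathbf y$ by $\mathbf w=\mathbf B\binom{u}{\mathbf y}$. Then equation 2 becomes equation 7, and $u=\mathbf b'\mathbf R\mathbf w=\mathbf c'\mathbf w/\sqrt{\mathbf c'\mathbf R^{-1}\mathbf c}$.

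Substituting $\mathbf R^{-1}=\mathbf B\mathbf B'$ and $1-2/n=(1-h)/(1+h)$ in equation 4 gives

$$\mathbf B'\overline{\mathbf R}\mathbf B=\mathrm{diag}\big((1+h)^2,\,1-h^2,\dots,1-h^2\big),$$

which also holds for the bisection rule. Finally, $\mathbf E'(\mathbf I-\mathbf x_a\mathbf e')\mathbf s=\mathbf w+t\mathbf b/n=\mathbf B\binom{u+t/n}{\mathbf y}$. Since $(1+h)/n=h$, equation 5 becomes equation 8. **QED**

**Lemma 2** *If $A_1\subset C^+(\mathbf Q)$ and the query fails, then the update is well defined and $A_1\subset C^+(\overline{\mathbf Q})$.*

**Proof:** Let $\mathbf s\in A_1$, so that $t>0$. Failure means $\sigma\mathbf e'\dot{\mathbf x}\ge0$, so inequalities 6 give

$$\mathbf c'\mathbf w=\sigma\mathbf s'\dot{\mathbf x}-t\,\sigma\mathbf e'\dot{\mathbf x}<0.\tag{9}$$

Hence $\mathbf c\neq0$ and lemma 1 applies. By equation 8, $\overline{\mathbf Q}$ has the same signature as $\mathbf Q$. Inequality 9 gives $u<0$, and equation 7 gives $|u|<t$. Expanding equation 8,

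$$\mathbf s'\overline{\mathbf Q}\mathbf s=(1-h^2)\,\mathbf s'\mathbf Q\mathbf s+2h(1+h)\,u(u+t)<0.\tag{10}$$

It remains to check the orientation. By equation 8, $t$ never vanishes on $C(\overline{\mathbf Q})$, so it is positive on one convex half of that cone and negative on the other. Step 2 selects the positive half, which contains $\mathbf s$. **QED**

## 4 Convergence and Complexity

Cones are measured as in [4].

**Definition 3** *The* **volume** *of $C(\mathbf Q)$ is $\mathrm{vol}\,C(\mathbf Q)=\sqrt{\prod_{i=1}^{n-1}(|\lambda_n|/\lambda_i)}$.*

For normalized $\mathbf Q$, this says that

$$\mathrm{vol}\,C(\mathbf Q)=|\det\mathbf Q|^{-1/2}.\tag{11}$$

**Theorem 1 (Lemmon [4, theorem 3])** *Let $A_1$ be a target set in the sense of definition 2. Start the ISID algorithm from a cone of unit volume with $A_1\subset C^+(\mathbf Q)$. Let $\epsilon$ be the infimum of the volumes of the ellipsoidal cones containing $A_1$, and suppose $\epsilon>0$. With a perfect oracle, at most $2(n-1)\ln\epsilon^{-1}$ queries fail, and the final hypothesis is a sliding mode.*

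When $\epsilon=0$ the bound is infinite and says nothing.

**Proof:** By lemma 2, every cone of the run contains $A_1$. By equation 11, the normalized matrices therefore satisfy $|\det\mathbf Q|\le\epsilon^{-2}$. Initially $|\det\mathbf Q|=1$.

Consider one update. Form 8 is obtained from form 7 by the triangular substitution

$$(u,\mathbf y,t)\mapsto\big((1+h)u+ht,\ \sqrt{1-h^2}\,\mathbf y,\ t\big).$$

A substitution multiplies the determinant of a form by the square of its own determinant, so

$$\det\overline{\mathbf Q}=\rho\det\mathbf Q,\qquad \rho=(1+h)^2(1-h^2)^{n-2}.\tag{12}$$

Here $\ln\rho\ge h$. Indeed, $\rho=4$ and $h=1$ when $n=2$, while for $n\ge3$,

$$\ln\rho=\ln\frac{1+h}{1-h}+\frac{\ln(1-h^2)}{h}=\sum_{k\ge1}\Big(\frac2{2k-1}-\frac1k\Big)h^{2k-1}\ge h.$$

Equation 8 also gives $\mathbf s'\overline{\mathbf Q}\mathbf s\ge-t^2\ge-\|\mathbf s\|^2$. The negative eigenvalue of $\overline{\mathbf Q}$ thus lies in $[-1,0)$, and normalizing cannot decrease $|\det\overline{\mathbf Q}|$.

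After $L$ failures, then,

$$\exp(Lh)\le|\det\mathbf Q|\le\epsilon^{-2},$$

so $L\le2(n-1)\ln\epsilon^{-1}$. Once the failures have ended, the hypothesis is fixed and receives MAYBE forever. By definition 1 it is a sliding mode. **QED**

Inequalities 6 were used only to obtain the cut $\mathbf c'\mathbf w<0$. The original proof rests on this same cut [4, proof of theorem 2]. The argument above therefore covers every interpretation of $A_1$ for which that step of [4] is valid. It also applies to any nonempty set of normals in the initial half-cone that satisfy $\mathbf s'f^-<0<\mathbf s'f^+$ throughout the region where measurements are taken.

**Corollary 1** *Under the assumptions of theorem 1, suppose that $\epsilon$ is attained by a cone with $|\lambda_n|/\lambda_i\ge\gamma>0$ for all $i<n$. Then at most $(n-1)^2\ln\gamma^{-1}$ queries fail.*

**Proof:** Definition 3 gives $\epsilon\ge\gamma^{(n-1)/2}$. **QED**

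Corollary 1 of [4] prints the eigenvalue condition in the opposite direction, which gives no lower bound on $\epsilon$.

## 5 Example: The Meaning of the Target Set

This section is not needed for theorem 1. It explains the choice made in definition 2.

One might instead read the target set of [4] as the set $A_*$ of all nonzero $\mathbf s$ such that $(\mathbf s'\mathbf x)(\mathbf s'\dot{\mathbf x})<0$ for every $\mathbf x\notin H_{\mathbf s}$, with $\dot{\mathbf x}$ given by equation 1 for that same $\mathbf s$. Such a normal may select $f^+$ at a state where the current hypothesis selects $f^-$. The measurement then says nothing about it, and no bound on the number of failures holds.

**Proposition 1** *Let $n=3$ and $\mathbf Q_0=\mathrm{diag}(1,1,-1)$, with axis $(0,0,1)'$. There are smooth surjective fields $f^\pm$ with the following properties. The set $A_*$ is a convex cone in $C^+(\mathbf Q_0)$, and the volumes of the ellipsoidal cones containing it are bounded away from zero. Yet along some trajectory, every query of the algorithm started from $\mathbf Q_0$ fails.*

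**Proof:** Put $\mathbf p=(-4,0,1)'$ and $g(r)=(\cos r,\ \sin r,\ \tfrac14-\tfrac12\cos r)'$, and let

$$f^-(\mathbf x)=\mathbf p-\mathbf x,\qquad f^+(\mathbf x)=g(\|\mathbf x\|^2)-\mathbf x.$$

Clearly $f^-$ is onto. For any $\mathbf z$, the intermediate value theorem gives an $r\ge0$ with $r=\|g(r)-\mathbf z\|^2$, and then $f^+(g(r)-\mathbf z)=\mathbf z$.

On each sphere about the origin, $\mathbf s'\mathbf x$ takes arbitrarily small values of both signs. A nonzero $\mathbf s$ therefore lies in $A_*$ exactly when $\mathbf s'\mathbf p\le0$ and $\mathbf s'g(r)\ge0$ for all $r>0$. The second condition reads

$$\sqrt{(s_1-s_3/2)^2+s_2^2}\le s_3/4,$$

and it implies the first. So $A_*$ is a convex cone in $C^+(\mathbf Q_0)$ with nonempty interior. If $A_*\subset C(\mathbf Q)$, then the part of $A_*$ in the unit ball lies in $\{\mathbf w'\mathbf R\mathbf w<t^2\le1\}$. The Lebesgue measure of this last set is a fixed multiple of $\mathrm{vol}\,C(\mathbf Q)$, which is therefore bounded away from zero.

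Now let $\mathbf d(\theta)=(-\sin\theta,0,\cos\theta)'$ and

$$\mathbf x(\tau)=\mathbf p-\exp(-\tau)\,(1,0,1)',\qquad\tau>0.$$

This curve solves $\dot{\mathbf x}=f^-(\mathbf x)$. For $0\le\theta<\pi/4$, both $\mathbf d(\theta)'\mathbf x$ and $\mathbf d(\theta)'\dot{\mathbf x}$ are positive. As long as the axis is such a vector $\mathbf d(\theta)$, the curve is a trajectory of system 1 and every query on it fails.

It suffices to show that each update preserves three properties of $\mathbf Q_0$:

- The vector $(0,1,0)'$ is an eigenvector with positive eigenvalue.
- The axis is $\mathbf d(\theta)$ for some $0\le\theta<\pi/4$.
- The plane $s_2=0$ meets $C^+(\mathbf Q)$ in a sector with one edge along $\mathbf d(\pi/4)$.

Given these, $\mathbf v=(\cos\theta,0,\sin\theta)'$ is also an eigenvector, and the projection of $\dot{\mathbf x}$ perpendicular to the axis is a positive multiple of $\mathbf v$. In lemma 1, $u$ is then a positive multiple of $\mathbf v'\mathbf s$, and $y$ is a multiple of $s_2$. Equation 8 shows that the first property persists.

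On the plane $s_2=0$, equation 8 with $h=1/2$ reads $\tfrac34(u+t)(3u-t)$. The sector $-t<u<t$ is thus replaced by $-t<u<t/3$. The edge $u=-t$, which lies along $\mathbf d(\pi/4)$, stays fixed, and the other edge moves toward it. The new axis bisects the new sector, so its angle lies between $\theta$ and $\pi/4$. This gives the other two properties. **QED**

## 6 Summary

For a perfect oracle and a target set consistent with the measurements, Lemmon's bound of $2(n-1)\ln\epsilon^{-1}$ failed queries follows from equation 8. Expanding that formula shows that the target set is retained. Its triangular shape gives the growth of the determinant, and dropping its nonnegative terms shows that normalization preserves this growth. The bound does not extend to the set of all normals that satisfy the Lyapunov inequality in their own closed loop, even when that set is a convex cone with nonempty interior.
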